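# The depth at which shared classical randomness makes quantum generative models universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow local circuits interleaved with independently sampled Pauli strings generate distributions that unitary Born machines of the same depth cannot. How far this advantage reaches has remained open. Here we determine, for every bounded-degree architecture, the depth at which these channel models approximate all distributions. Let $R$ be the largest distance from a qubit to the nearest discarded qubit, or the diameter of the device if none is discarded. For every fixed total variation error $\varepsilon<1-1/e$, depth $\Theta(R)$ is necessary and sufficient. For $\varepsilon\ge 1-1/e$, depth two suffices. The construction uses one string per point in the support of the target, and the lower bound allows arbitrarily many strings. In particular, a chain that discards a small, evenly spread fraction of its qubits is universal at constant depth. The same chain needs exponential depth if the shared randomness is removed, and also if its quantum gates are replaced by classical reversible gates. All results are unconditional.

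## I. Introduction

A quantum circuit Born machine produces samples by measuring a parametrized state [2]. On local hardware, its depth limits the distance over which the sampled bits can be correlated.

Building on variational measurement-based models [3,4], Majumder, Krumm, Poulsen Nautrup and Briegel [1] proposed a way around this limit. They insert long Pauli strings between the layers of a circuit and switch each string on with its own random bit. They showed that one such bit creates a two-point correlation that a unitary chain needs linear depth to reproduce. They asked for a fuller account of the targets that benefit.

Two-point correlations cannot provide that account. They give no lower bound for the channel model, which correlates distant sites at no cost in depth. For the unitary model, they give no bound beyond the diameter of the device. We therefore ask:

*At what depth can a local circuit with stochastic Pauli strings approximate every distribution, and what stops it below that depth?*

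We answer this for all bounded-degree graphs and all choices of measured qubits. The required depth is set by the distance to the nearest discarded qubit. For a chain of $N$ qubits and any fixed error in $(0,1-1/e)$, the depths are as follows.

| Gates | Shared strings | All qubits measured | Every 202nd qubit discarded |
|---|---|---|---|
| Quantum | Yes | $\Theta(N)$ | $O(1)$ |
| Quantum | No | $2^{\Omega(N)}$ | $2^{\Omega(N)}$ |
| Classical reversible | Yes | $2^{\Omega(N)}$ | $2^{\Omega(N)}$ |

The second row follows from a standard counting argument. The first and third rows are new.

These are statements about representation. The description of the target is stored in the list of strings, and a classical computer that may erase bits can sample from that list directly. We claim no advantage over unrestricted classical computation.

Section II defines the models, Sec. III states the results, Sec. IV concludes, and Sec. V reviews related work. Appendices A–E contain the proofs.

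## II. Methods

### A. Local circuits with hidden qubits

Let $G$ be a connected graph on $N\ge2$ qubits with maximum degree $\Delta$. Implicit constants may depend on $\Delta$. A *layer* consists of arbitrary two-qubit gates on disjoint edges, together with single-qubit gates. One brickwall layer of Ref. [1] counts as two layers. The input is a product state.

At the end of the circuit, $n\ge1$ *visible* qubits are measured in the computational basis. The other $h=N-n$ qubits are *hidden* and are discarded. Reference [1] considers $h=0$.

**Definition 1 (Disposal radius).** If $h>0$, let $R$ be the maximum, over all qubits, of the graph distance to the nearest hidden qubit. If $h=0$, let $R=\operatorname{diam}G$.

### B. Channel model

We use the channel model of Ref. [1]. Fix Pauli strings $P_1,\dots,P_L$, each placed in one slot between two layers. Several strings may share a slot. Draw independent bits $s_j\sim\operatorname{Bernoulli}(p_j)$ and apply $P_j^{s_j}$. We say that string $j$ *fires* if $s_j=1$. Strings are numbered in time order. The strings fired in a slot multiply to a product of single-qubit gates, so they add no depth.

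Independence is an essential part of the model. For $p_j<1/2$, each slot is a Markovian Pauli–Lindblad channel [5]. If arbitrary joint laws for the bits were allowed, universality would be immediate.

Let $\mathcal P_{\rm ch}(D)$ be the set of visible distributions obtainable at depth at most $D$ with any finite $L$. The worst-case error in total variation distance is
$$
\operatorname{err}(D)=\sup_Q\ \inf_{P\in\mathcal P_{\rm ch}(D)}\operatorname{TV}(P,Q),
$$
where $Q$ ranges over all distributions on $\{0,1\}^n$. The unitary model is the case $L=0$.

### C. Classical reversible model

To isolate the role of coherence, we also consider $N$ classical bits initialized to zero. The gates are reversible and act on any three bits. The strings are bit-flip patterns, again controlled by independent random bits.

## III. Results

### A. Analytical results

Write $X^x=\bigotimes_i X_i^{x_i}$. The strings already give a nontrivial approximation without any gates.

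**Observation 2.** $\operatorname{err}(2)\le1-1/e$.

To see this, start from $|0\cdots0\rangle$ and insert each $X^x$ with probability $Q(x)/(1+Q(x))$. The probability that only $X^x$ fires is
$$
Q(x)\prod_y(1+Q(y))^{-1}\ge Q(x)/e .
$$

Our main theorem shows that gates do not improve on this value at depth $o(R)$, while depth $\omega(R)$ drives the error to zero.

**Theorem 3 (Depth of universality).** *For every graph and hidden set as above:*

*(a) For $0<\varepsilon\le1/2$, every $Q$ can be approximated within $\varepsilon$ at depth*
$$
O\!\left(R\,\varepsilon^{-2}\log^3(1/\varepsilon)\right),
$$
*using at most $|\operatorname{supp}Q|$ strings.*

*(b) There is an absolute constant $c>0$ such that, for every $D\geq 1$,*
$$
\operatorname{err}(D)\ge1-\frac1e-O\!\left(e^{-cR/D}\right).
$$

*Hence, for each fixed $\varepsilon\in(0,1-1/e)$, the least depth with $\operatorname{err}(D)\le\varepsilon$ is $\Theta(R)$.*

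In the construction for (a), the first string to fire writes a sample. It also writes a short flag in every region of the device. A flagged region then switches to the Hadamard basis during later slots, where further $X$ strings produce only phases. If every region has hidden qubits nearby, they hold the flags. Otherwise a hash of the sample serves as a single flag for the whole device. Appendix B gives the details.

For (b), we compare two pasts and two futures of the random bits. Locality forces the four resulting outputs to sum to nearly zero modulo two. For a suitable target, this implies that the output is selected at one moment, and that past and future must independently agree on that moment. They can do so with probability at most about $1/e$. Appendices C and D give the proof.

We next show that the construction needs both randomness and coherence. Let $Q_M$ be the empirical distribution of $M$ independent uniform strings in $\{0,1\}^n$.

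**Theorem 4 (Both resources are needed).** *Each statement holds with probability $1-o(1)$ over $Q_M$ as $n\to\infty$, for gates of arbitrary connectivity.*

*(a) Fix $\varepsilon<1$ and let $M\le2^{n/3}$. Every quantum model with $S$ gates and $L$ strings that approximates $Q_M$ within $\varepsilon$ satisfies*
$$
(S+N+L)\log(S+N+L)+LN=\Omega_\varepsilon(Mn).
$$

*(b) Let $M=\lfloor2^{n/3}\rfloor$ and $h\le n/200$. Every classical reversible model with at most $2^{n/200}$ gates, and any number of strings, has distance at least $1-1/e-2^{-\Omega(n)}$ from $Q_M$.*

Theorems 3 and 4 give the table in Sec. I. Part (a) also gives $L=\Omega(M)$ whenever $N=O(n)$ and $S+N=o(M)$. In that regime, the number of strings in Theorem 3(a) is optimal up to a constant factor.

**Remark 5 (Learning model).** Our constructions use only $X$ strings, which become $Z$ strings when each slot is conjugated by Hadamard gates. Theorem 3 therefore also holds for the $R_x,R_z,R_{zz}$ learning model of Ref. [1] with several $Z$ strings, whose endpoint correction is diagonal. The lower bound does not cover endpoint corrections containing $X$, because these use a random bit a second time.

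### B. Classes of distributions

Reference [1] proposes mixtures of a bounded number of peaked distributions as natural targets. This class already contains hard targets. Divide a fully measured chain into $M$ equal intervals, choose one uniformly, and output ones on that interval and zeros elsewhere. Appendix D shows that the error on this target is at least
$$
1-\frac1e-18M^{-1/108}\qquad\text{whenever}\qquad D\le\frac{N}{7M(36\ln M+1)}. \tag{1}
$$
A sufficiently large constant number of peaks thus forces linear depth.

In the other direction, noise in the target can take the place of hidden qubits.

**Corollary 6 (Noisy targets).** *Let $h=0$ and $0<\nu,\varepsilon\le1/2$. Suppose that $Q$ is obtained from an arbitrary distribution by flipping each bit independently with probability $\nu$. Then $Q$ can be approximated within $\varepsilon$ at depth*
$$
O\!\left(\nu^{-1}\log(N/\varepsilon)\,\varepsilon^{-2}\log^3(1/\varepsilon)\right).
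$$

This covers every mixture of product distributions whose one-bit probabilities lie in $[\nu,1-\nu]$. The number of strings may be exponential.

## IV. Conclusion

With shared randomness, circuit depth is no longer needed to spread correlations. It is still needed to clear away the local record that a sample has been chosen. The resulting depth is $\Theta(R)$ on every bounded-degree architecture, and the worst-case error at depth $o(R)$ tends to exactly $1-1/e$. For model design, this means that the placement of unmeasured qubits can change the required depth from linear to constant.

We have not optimized the dependence on $\varepsilon$. The threshold for models with general endpoint corrections remains open. Our application probabilities are explicit functions of the target, and we have not studied whether gradient descent finds them.

## V. Related work

References [1,3,4] prove that unitary families are strictly contained in the corresponding channel families. Universality is known for IQP circuits with hidden qubits, in general with exponentially many gates [6]. It is also known for mixtures with freely chosen branch weights [7], which need not obey the independence constraint studied here.

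Strelchuk, Subramanian and Weisz [8] prepare arbitrary distributions in constant depth using unbounded gates and exponentially many ancillas. Like us, they use the classical device of selecting the first success among independent trials. We implement this selection with local gates and without storing the trials.

Hidden states as a resource for Markovian dynamics were studied in Ref. [9]. Korzekwa and Lostaglio [10] showed that coherence can replace such memory, which is the closest precedent for Theorem 4(b). Their costs count memory states and time steps of unrestricted generators, whereas ours count elementary gates. Depth bounds against arbitrary ensembles of shallow circuits, such as those of Ref. [11], cannot apply to our targets, since every classical distribution is a mixture of product states.

The constant $1/e$ for isolating one success is familiar from optimal stopping [12]. The work in our lower bound lies in reducing an arbitrary shallow channel model to such a selection problem. We also use the standard relation between parity and fanout [13], and Theorem 4(a) is a counting argument of the kind given in Ref. [14].

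# Supplementary Materials

## Appendix A: Background and definitions

The *overlap* of two distributions is
$$
\operatorname{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-\operatorname{TV}(P,Q).
$$
Conjugation by a layer extends the support of an operator by distance at most one. Conjugation by a Pauli string does not extend it.

We use two synthesis results, neither of which needs ancillas. A $Z$ gate with $m-1$ controls takes $O(m^2)$ two-qubit gates [15, Cor. 7.6]. Any $N$-qubit pure state can be prepared with $O(2^N)$ two-qubit gates [16].

A *$d$-cell* is a set of vertices that induces a connected subgraph of diameter at most $d$. Using swaps, a gate between any two of its qubits takes depth $O(d)$ inside the cell.

**Lemma 7 (Parity).** *Inside a $d$-cell, the parity of any subset $J$ can be added to a qubit $z\notin J$ in depth $O(d)$, leaving all other qubits unchanged.*

*Proof.* Take a breadth-first tree rooted at $z$ and prune it until all leaves lie in $J$. Process the non-root vertices level by level, from the bottom. A vertex in $J$ receives a CNOT from each child. A vertex outside $J$ is swapped with one child and receives a CNOT from each other child. Immediately after it is processed, a vertex holds the parity of the part of $J$ in its subtree. Add the children of $z$ to $z$, then undo the earlier gates. Each level takes $O(\Delta)$ layers. ∎

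**Lemma 8 (Partition).** *Let $r\ge1$ be an integer with $\operatorname{diam}G>2r$. The vertices can be partitioned into $4r$-cells, each containing the ball of radius $r$ about a centre and a shortest path of length $r$ starting at that centre.*

*Proof.* Choose a maximal set of centres at pairwise distance greater than $2r$. Assign each vertex to its nearest centre, breaking ties by a fixed order of the centres. Each vertex is within $2r$ of its centre, and a shortest path to that centre stays in its cell. The ball of radius $r$ about a centre belongs to its cell. Finally, the diameter assumption gives a vertex at distance greater than $r$ from each centre. ∎

## Appendix B: Proof of Theorem 3(a) and Corollary 6

### 1. Flags

Fix $m\ge2$ and put $k=2^m-1$. Suppose that $G$ is partitioned into $d$-cells, each with $m$ designated *flag* qubits. Write a basis state of a cell as $|g,y\rangle$, where $g\in\mathbb F_2^m$ is the flag.

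**Lemma 9 (Latch).** *For each $g\ne0$ there is a circuit $W_g$ of depth $O(m^2d)$ on the cell with the following property. For every $y$ there is an $X$ string $P_{g,y}$ such that*
$$
W_g^\dagger P_{g,y}W_g\,|g',y'\rangle=
\begin{cases}
|g'\oplus g,\ y'\oplus y\rangle,&g'\in\{0,g\},\\
\pm|g',y'\rangle,&\text{otherwise.}
\end{cases}
$$

*Proof.* Choose $i$ with $g_i=1$, and call the other $m-1$ flag qubits the controls. First add flag bit $i$ to every control $j$ with $g_j=1$. The controls now vanish exactly when $g'\in\{0,g\}$. Next, if the controls are nonzero, apply a Hadamard gate to every non-control qubit of the cell. These two steps define $W_g$.

Take $P_{g,y}=X_i\otimes X^y$, which leaves the controls alone. If the controls vanish, it performs the stated bit flips. Otherwise the Hadamard gates turn it into a $Z$ string, which gives a sign.

It remains to bound the depth. The Hadamard gate is unitarily equivalent to $Z$. Up to single-qubit gates, the second step is therefore the phase
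$$
(-1)^{\operatorname{OR}(\text{controls})\cdot\operatorname{parity}(\text{other qubits})}.
$$
Collect the parity on qubit $i$ by Lemma 7, apply the phase to the $m$ flag qubits, and undo the parity computation. The phase on the flags is $Z_i$ times a multiply controlled $Z$ with negated controls. It costs $O(m^2)$ two-qubit gates, each of depth $O(d)$. ∎

Call $x\in\{0,1\}^N$ *flagged* if all cells carry the same nonzero flag $g(x)$.

**Lemma 10 (Flagged targets).** *Let $Q'$ be a distribution on $\{0,1\}^N$ that gives mass at most $1/k$ to unflagged strings and satisfies*
$$
\chi:=\sum_{\substack{x\ne x'\ \mathrm{flagged}\\ g(x)=g(x')}}Q'(x)Q'(x')\le\frac1k .
$$
*Then $Q'$ can be approximated within $3/\sqrt k$ at depth $O(km^2d)$, using at most $|\operatorname{supp}Q'|$ strings.*

*Proof.* Start from $|0\cdots0\rangle$. For each nonzero $g$ in turn, apply $W_g$ in every cell, open a slot, and apply $W_g^\dagger$ in every cell.

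List the flagged strings $x_1,\dots,x_L$ of the support in the order of their flags. String $j$ goes in slot $g(x_j)$. It is the product over the cells of the strings $P_{g,y}$, where $(g,y)$ is the restriction of $x_j$ to the cell. Set
$$
\theta=k^{-1/2},\qquad w_j=(1-\theta)Q'(x_j),\qquad p_j=\frac{w_j}{1-\sum_{i<j}w_i}.
$$
Then $p_j<1$ and $p_j\le Q'(x_j)/\theta$. String $j$ is the first to fire with probability $w_j$.

Suppose that $j$ fires first and that no other string in its slot fires. By Lemma 9 the state becomes $|x_j\rangle$, and all later slots change only its sign. The probability that the first string is followed by another in the same slot is at most $\chi/\theta$. The overlap with $Q'$ is therefore at least
$$
(1-\theta)(1-1/k)-\chi/\theta\ge1-3/\sqrt k. \qquad ∎
$$

### 2. Proof of Theorem 3(a)

Choose the least $m$ with $3/\sqrt k\le\varepsilon/2$. Then $k=O(\varepsilon^{-2})$ and $m=O(\log(1/\varepsilon))$. Extend $Q$ to $N$ bits by setting the hidden bits to zero. If $N<m$, prepare $\sum_x\sqrt{Q(x)}|x\rangle$ directly, in depth $O(m2^m)$. Otherwise put $r=3mR$.

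*Case 1: $\operatorname{diam}G\le2r$.* Use the whole graph as one cell. A uniformly random binary $m\times N$ matrix $Y$ of rank $m$ annihilates a fixed nonzero vector with probability at most $2^{-m}$. Hence some such $Y$ satisfies
$$
\sum_{x\ne x',\ Yx=Yx'}Q(x)Q(x')\le2^{-m}.
$$
Row reduction preserves this property, so assume that $Y$ is in reduced echelon form. Use its pivot positions as the flag qubits.

Let $g_0$ be a least likely value of $Yx$ under $Q$. Let $\Phi$ replace the pivot bits of $x$ by $Yx\oplus g_0$. By Lemma 7, $\Phi$ is a reversible circuit of depth $O(m\operatorname{diam}G)$. The image of $Q$ under $\Phi$ satisfies the hypotheses of Lemma 10. Approximate this image and apply $\Phi^{-1}$. The total depth is $O(km^2\operatorname{diam}G)$.

*Case 2: $\operatorname{diam}G>2r$.* Then $h>0$. Use the partition of Lemma 8. On the path of length $r$ in a cell, take the vertices at distances $0,3R,\dots,3(m-1)R$ from the centre. Their balls of radius $R$ are disjoint and lie in the cell. Each contains a hidden qubit, and we use these $m$ hidden qubits as flags.

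Assign an independent uniform nonzero flag to each $x\in\operatorname{supp}Q$, and write it in every cell. The resulting distribution is supported on flagged strings and has visible marginal $Q$. The expectation of $\chi$ is at most $1/k$, so Lemma 10 applies to some assignment.

In both cases the depth is $O(km^3R)$. ∎

### 3. Proof of Corollary 6

Keep $m$ and $k$, and set $w=\lceil\nu^{-1}\ln(8N/\varepsilon)\rceil$. If $\operatorname{diam}G\le2mw$, use the one-cell construction above, or direct preparation if $N<m$. Otherwise apply Lemma 8 with $r=mw$, and choose $m$ disjoint sets of $w$ qubits in each cell.

Write the noise as $e=e'\oplus e''$, where $e'$ and $e''$ have independent $\operatorname{Bernoulli}(\nu')$ bits and $2\nu'(1-\nu')=\nu$. Draw a noiseless sample $x$ and an independent uniform nonzero flag $g$. Then draw $e'$ conditioned on the event that, in every cell, the $m$ parities of $x\oplus e'$ on the chosen sets equal $g$.

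By Lemma 7, a reversible circuit collects each parity on one member of its set. It maps the law of $x\oplus e'$ to a flagged distribution with $\chi\le1/k$. Lemma 10 therefore lets us approximate the law of $x\oplus e'$ within $\varepsilon/2$ at depth $O(km^3w)$. Finally, add $e''$ using single-qubit strings.

It remains to bound the effect of the conditioning. On one chosen set, $e=0$ has probability $\xi=(1-\nu)^w\le\varepsilon/(8N)$. Given any $e\ne0$, the parity of $e'$ is uniform. Conditioning on this parity therefore preserves the law of $e$ given $e\ne0$. It changes the probability of $e=0$ to at most $2\xi/(1-\xi)\le4\xi$. There are at most $N$ sets, so the total change is at most $4N\xi\le\varepsilon/2$. ∎

## Appendix C: A $1/e$ bound for independent bits

Let $s=(s_1,\dots,s_L)$ have independent bits. A *labelling* is a partial function $\ell$ from $\{0,1\}^L$ to a finite set. Let $\Lambda$ be the event that $\ell(s)$ is defined. Assume that
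$$
\mu_v:=\Pr[\ell(s)=v]\le\mu\quad\text{for every label }v,
$$
and fix $\eta\in(\mu,1)$.

A *cut* $t\in\{0,\dots,L\}$ splits $s$ into a past $a=s_{\le t}$ and a future $b=s_{>t}$. Primes denote independent copies. A past $a$ *announces* $v$ if $\Pr_{b'}[\ell(a,b')=v]\ge\eta$. A future $b$ announces $v$ if $\Pr_{a'}[\ell(a',b)=v]\ge\eta$. We repeatedly use two facts:

- A fixed past or future announces at most $1/\eta$ labels.
- By Markov's inequality, a random past or future announces $v$ with probability at most $\mu_v/\eta$.

Let $A_t\subseteq\Lambda$ be the event that the past announces the actual label $\ell(s)$. Define $B_t$ in the same way for the future. Since $\mu<\eta$, both $A_0$ and $B_L$ are empty.

**Definition 11.** The labelling is *$\gamma$-split* if, for every cut $t$, there are $\{0,1\}$-valued functions $\pi_t(a)$ and $\varphi_t(b)$ such that the events
$$
A_t^*=A_t\cap\{\pi_t=1,\varphi_t=0\},\qquad B_t^*=B_t\cap\{\pi_t=0,\varphi_t=1\}
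$$
satisfy $\Pr[\Lambda\setminus(A_t^*\cup B_t^*)]\le\gamma$.

Informally, one side of the cut selects the label, and each side can tell on its own whether it is the selecting side.

**Lemma 12.** *If the labelling is $\gamma$-split and $2\sqrt\mu/\eta\le\gamma$, then $\Pr[\Lambda]\le1/e+10\gamma^{1/3}$.*

*Proof.* We may assume $\gamma\le1$.

*Step 1: one bit cannot carry the label.* We claim that $\Pr[A_t\cap B_{t'}]\le\gamma$ whenever $t'\ge t-1$.

If $t'\ge t$, the past and future in question are independent. The probability is then at most $\sum_v(\mu_v/\eta)^2\le\mu/\eta^2\le\gamma$.

If $t'=t-1$, condition on a value of $s_t$ that has probability $p>0$. The past and future become independent, and each announces $v$ with probability at most $\mu_v/(p\eta)$. This value of $s_t$ contributes at most $\min\{p,\mu/(p\eta^2)\}\le\sqrt\mu/\eta$. Summing over both values proves the claim.

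Together with Definition 11, this gives
$$
\Pr[A_t^*\setminus A_{t'}^*]\le2\gamma\qquad(t'\ge t-1). \tag{C1}
$$

*Step 2: reduction to a bounded number of cuts.* Let $f(t)=\Pr[A_t^*]$. Then $f(0)=0$ and, by (C1), $f(t)\le f(t-1)+2\gamma$. Put $J=\lceil\gamma^{-2/3}\rceil$. For $0\le j<J$, let $t_j$ be the least $t$ with $f(t)\ge jf(L)/J$, and let $t_J=L$. Then
$$
0\le f(t_j)-jf(L)/J\le2\gamma .
$$
For $1\le j\le J$, define
$$
E_j=\bigcap_{i<j}B_{t_i}^*\ \cap\ \bigcap_{i\ge j}A_{t_i}^*,\qquad q_j=\Pr[E_j].
$$
Since $E_j\subseteq A^*_{t_j}\setminus A^*_{t_{j-1}}$, Eq. (C1) gives
$$
q_j\le f(t_j)-f(t_{j-1})+2\gamma\le\delta:=1/J+4\gamma .
$$
A labelled point outside every $E_j$ either lies in neither starred event at some $t_i$, or lies in $A^*_{t_{i-1}}\cap B^*_{t_i}$ for some $i$. Hence
$$
\Pr[\Lambda]\le\sum_jq_j+(2J+1)\gamma. \tag{C2}
$$

*Step 3: past and future must agree.* Let $U_j$ be the event that $\pi_{t_i}=0$ for all $i<j$. Let $V_j$ be the event that $\varphi_{t_i}=0$ for all $i\ge j$. Call their probabilities $u_j$ and $v_j$. The event $U_j$ depends only on $s_{\le t_{j-1}}$, and $V_j$ depends only on $s_{>t_j}$.

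The event $E_j$ lies in both $(U_j\setminus U_{j+1})\cap V_j$ and $U_j\cap(V_j\setminus V_{j-1})$. By independence,
$$
q_j\le(u_j-u_{j+1})v_j,\qquad q_j\le u_j(v_j-v_{j-1}).
$$
Put $\lambda_j=q_j/(u_jv_j)\in[0,1]$, with $\lambda_j=0$ if the denominator vanishes. Then $u_{j+1}\le(1-\lambda_j)u_j$ and $v_{j-1}\le(1-\lambda_j)v_j$. With $\lambda=\sum_j\lambda_j$, it follows that
$$
q_j\le\lambda_j\prod_{i\ne j}(1-\lambda_i)\le\lambda_je^{\lambda_j-\lambda}\le\lambda_je^{-\lambda}+2\lambda_j^2e^{-\lambda}.
$$
We also have $q_j\le\delta$. Using $\min\{x,y\}\le\sqrt{xy}$, we obtain
$$
q_j\le\lambda_je^{-\lambda}+\sqrt{2\delta}\,\lambda_je^{-\lambda/2}.
$$
Therefore
$$
\sum_jq_j\le\lambda e^{-\lambda}+\sqrt{2\delta}\,\lambda e^{-\lambda/2}\le1/e+2\sqrt\delta .
$$
Since $\delta\le5\gamma^{2/3}$ and $(2J+1)\gamma\le5\gamma^{1/3}$, Eq. (C2) completes the proof. ∎

**Lemma 13 (Rectangles).** *Suppose that at every cut, whenever $\ell(a,b)$, $\ell(a,b')$, $\ell(a',b)$ and $\ell(a',b')$ are all defined, each label occurs an even number of times among them. Then $\Pr[\Lambda]\le1/e+16\mu^{1/54}$.*

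*Proof.* Take $\eta=\mu^{2/9}$ and fix a cut $t$. Let $\pi_t(a)=1$ if $a$ announces some label, and define $\varphi_t(b)$ likewise. Then $\Lambda\setminus(A_t^*\cup B_t^*)$ is covered by
$$
E=\Lambda\setminus(A_t\cup B_t),\qquad E'=B_t\cap\{\pi_t=1\},\qquad E''=A_t\cap\{\varphi_t=1\}.
$$

By two applications of Cauchy–Schwarz, all four corners of a random rectangle lie in $E$ with probability at least $\Pr[E]^4$. In that case $\ell(a,b)$ equals one of the other three labels. For fixed $(a,b)\in E$, these equalities have probabilities at most $\eta$, $\eta$ and $\mu$. Thus $\Pr[E]\le(3\eta)^{1/4}$.

To bound $E'$, choose one announced label $v(a)$ for each $a$ with $\pi_t(a)=1$. Define
$$
z_v(b,b')=\Pr_a\big[(a,b)\in E',\ \ell(a,b)=v,\ \ell(a,b')=v(a)\big].
$$
Averaging over $b$ and $b'$ gives $\mathbb E\sum_vz_v\ge\eta\Pr[E']$. For each $b$, at most $1/\eta$ of the $z_v$ are nonzero. Cauchy–Schwarz now gives
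$$
\mathbb E\sum_vz_v^2\ge\eta^3\Pr[E']^2 .
$$
The left side is the probability of an event on which the rectangle has labels $v,v,v(a),v(a')$ for some $v$. The hypothesis then forces $v(a)=v(a')$, which has probability at most $\mu/\eta$. Hence $\Pr[E']\le\sqrt\mu/\eta^2$. By symmetry, the same bound holds for $E''$.

The labelling is therefore $4\mu^{1/18}$-split, and Lemma 12 applies. ∎

## Appendix D: Proof of Theorem 3(b)

**Theorem 14 (Quantitative lower bound).** *Let $x^1,\dots,x^M\in\{0,1\}^n$, with $M\ge2$. Suppose that there is a set of test sites with these properties:*

1. *The test sites have pairwise distance greater than $6D$, and their balls of radius $2D$ contain no hidden qubit.*
2. *If two of the strings agree at a test site, they agree on its ball.*
3. *The sum modulo two of any two or four strings with distinct indices has more than $72\ln M$ ones on the test sites.*

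*Let $Q$ be uniform on these strings. Then every $P\in\mathcal P_{\rm ch}(D)$ satisfies*
$$
\operatorname{ov}(P,Q)\le1/e+18M^{-1/108}.
$$

*Proof.* Let $\rho_s$ be the output state for fixed random bits $s$. Give $s$ the label $v$ if measuring $\rho_s$ returns $x^v$ with probability at least $M^{-2}$.

For such a pair $(s,v)$, call a test site *bad* if the outcome on its ball matches $x^v$ with probability less than $8/9$. By property 1, the balls have disjoint backward light cones. Since the input is a product state, their outcomes are independent in $\rho_s$. As $8/9\le e^{-1/9}$, there are at most $18\ln M$ bad sites. Property 3 then shows that $s$ has at most one label.

Fix a cut and a rectangle with four labelled corners. Let $F_b$ be the unitary applied after the cut when the future is $b$, and put $\Gamma=F_{b'}F_b^\dagger$. Then
$$
\rho_{ab'}=\Gamma\rho_{ab}\Gamma^\dagger,\qquad\rho_{a'b'}=\Gamma\rho_{a'b}\Gamma^\dagger ,
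$$
and $\Gamma$ has depth at most $2D$.

Consider a test site $i$ that is bad for none of the four corners. Suppose that the strings labelling $(a,b)$ and $(a',b)$ agree at $i$. By property 2, the restrictions of $\rho_{ab}$ and $\rho_{a'b}$ to the ball each give probability at least $8/9$ to the same basis state. Each is within trace distance $1/3$ of that state, so they are within $2/3$ of each other.

The operator $\Gamma^\dagger|1\rangle\langle1|_i\,\Gamma$ is supported in this ball. The probabilities of outcome $1$ at site $i$ in $\rho_{ab'}$ and $\rho_{a'b'}$ therefore differ by at most $2/3$. If their labelling strings disagreed at $i$, the difference would be at least $7/9$. So these strings also agree at $i$. Exchanging $b$ and $b'$ proves the converse.

The four strings thus sum to zero at all but at most $4\cdot18\ln M$ test sites. By property 3, every label occurs an even number of times in the rectangle.

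The definition of the labels gives $P(x^v)\le\Pr[\ell=v]+M^{-2}$. Hence
$$
\operatorname{ov}(P,Q)\le\sum_v\min\{\Pr[\ell=v],1/M\}+1/M .
$$
Delete all labels of probability greater than $\mu=M^{-1/2}$. There are at most $M^{1/2}$ of them, so they contribute at most $M^{-1/2}$ to the sum. Lemma 13 applies to the remaining labelling and gives
$$
\operatorname{ov}(P,Q)\le1/e+16M^{-1/108}+M^{-1/2}+M^{-1}. \qquad ∎
$$

*Proof of Theorem 3(b).* If $h>0$, start at a qubit at distance $R$ from the hidden set and follow a shortest path to that set. If $h=0$, take any shortest path of length $R$. Put $T=\lfloor R/(7D)\rfloor$ and place test sites at positions $0,7D,\dots,7D(T-1)$ on the path. Property 1 holds.

Let $M=\lfloor e^{T/288}\rfloor$. If $M<2$, then $R/D$ is bounded and the claim is trivial. Otherwise choose $M$ strings with independent uniform bits on the test sites and zeros elsewhere. Property 2 holds.

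By Hoeffding's inequality, a fixed sum of two or four of the strings has weight at most $T/4$ with probability at most $e^{-T/8}$. Since $M^4e^{-T/8}<1$ and $T/4\ge72\ln M$, some choice satisfies property 3. Theorem 14 gives the result. ∎

*Proof of Eq. (1).* Each of the $M$ intervals contains $\lfloor36\ln M\rfloor+1$ disjoint windows of length $7D$. Put a test site at offset $3D$ in each window. All three properties of Theorem 14 hold. ∎

## Appendix E: Proof of Theorem 4

Let $x^1,\dots,x^M$ be the random strings that define $Q_M$. We call them *words*.

### 1. Quantum models with few gates and strings

Put $\delta=(1-\varepsilon)/3$ and $\Sigma=S+N+L$. Round the gates, input states and probabilities to accuracy a small constant times $\delta/\Sigma$. This changes the output by at most $\delta$ in total variation. The rounded model has a description of $O_\varepsilon(\Sigma\log\Sigma+LN)$ bits.

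If the original model is within $\varepsilon$ of $Q_M$, the rounded distribution $P$ has overlap at least $2\delta$ with $Q_M$. Points with $P(x)<\delta/M$ contribute at most $\delta$ to this overlap. So at least $\delta M$ words lie in the set $\{x:P(x)\ge\delta/M\}$, which has at most $M/\delta$ elements. For fixed $P$ and large $n$, this has probability at most
$$
2^M\left(\frac{M}{\delta2^n}\right)^{\delta M}\le2^{-\delta Mn/2}.
$$
A union bound excludes all descriptions of at most $\delta Mn/4$ bits. This proves part (a). ∎

### 2. Classical reversible models

Set $S=\lfloor2^{n/200}\rfloor$. We first record a property of the words, and then verify Definition 11.

*Few words are mapped to other words.* Let $\mathcal G$ be the set of permutations of $\{0,1\}^N$ computed by at most $2S$ gates interleaved with arbitrary fixed bit flips. Then $\log_2|\mathcal G|=O(SN)$.

For $\Gamma\in\mathcal G$, call distinct visible strings $x,x'$ *neighbours* if $\Gamma$ or $\Gamma^{-1}$ maps some $(x,y)$ to some $(x',y')$. Each visible string has at most $2^{h+1}$ neighbours. Reveal the words in order. For large $n$, the probability that at least $r$ of them are neighbours of earlier words is at most
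$$
\binom Mr\left(M2^{h+1-n}\right)^r\le2^{-r}.
$$
Take $r=\lceil\log_2|\mathcal G|\rceil+n$. With probability $1-o(1)$, the words are distinct and, for every $\Gamma\in\mathcal G$, at most
$$
K=r(1+2^{h+1})=O(SN2^h)
$$
words have another word as a neighbour. Fix such a list of words.

*The labelling.* Consider any classical reversible model with at most $S$ gates. Give $s$ the label $v$ if the visible output is $x^v$, and delete labels of probability greater than $\mu=M^{-1/2}$. As in Appendix D, the overlap with $Q_M$ is at most $\Pr[\Lambda]+M^{-1/2}$. Put $\eta=\mu^{1/5}$ and $\kappa=\mu^{2/5}$.

At a cut $t$, let $F_b$ be the permutation applied by the future. The gates divide the future strings into at most $S+1$ *segments*. Each segment adds a random vector, its *shift*, to the state, and the shifts are independent. Call a value of a shift *rare* if it has probability less than $\kappa$.

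Let $\pi_t(a)=1$ if $a$ announces some label. Let $\varphi_t(b)=1$ if some future shift takes a rare value. The event $\Lambda\setminus(A_t^*\cup B_t^*)$ is covered by the following four events.

(i) *$E_t=\Lambda\setminus(A_t\cup B_t)$.* Both $(a,b)$ and $(a,b')$ lie in $E_t$ with probability at least $\Pr[E_t]^2$. The case of equal labels contributes at most $\eta$. If the labels differ, $\ell(a,b)$ is one of the at most $K$ exceptional labels for $\Gamma=F_{b'}F_b^{-1}$. For fixed $b,b'$, each of these occurs on $E_t$ with probability at most $\eta$. Thus
$$
\Pr[E_t]\le\sqrt{(K+1)\eta}.
$$

(ii) *$B_t\cap\{\pi_t=1\}$.* Fix $b$. Since $F_b$ is a permutation, at most $2^h/\eta$ states at the cut lead to labels announced by $b$. The labels announced by a past depend only on its state at the cut. A state that announces a label therefore has probability at most $\mu/\eta$. The event has probability at most $2^h\mu/\eta^2$.

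(iii) *$A_t\cap\{\varphi_t=1\}$.* Fix $a$ and all shifts but one. The final state is an injective function of the remaining shift. Hence at most $2^h/\eta$ values of that shift give a label announced by $a$. Summing over rare values and segments bounds the probability by $(S+1)2^h\kappa/\eta$. This is the step that fails for the quantum latch of Lemma 9.

(iv) *$B_t\cap\{\varphi_t=0\}$.* Since $B_L$ is empty, there is a segment, from cut $\tau$ to cut $\tau'$, for which $B_\tau$ holds and $B_{\tau'}$ fails. Then either $E_{\tau'}$ holds, or $B_\tau\cap A_{\tau'}$ holds and the shift $u$ of this segment is not rare.

Condition on such a value $u$. Whether the past at $\tau'$ announces $v$ now depends only on $s_{\le\tau}$. Whether the future at $\tau$ announces $v$ depends only on $s_{>\tau'}$. These events are independent, and each has probability at most $\Pr[\ell=v\mid u]/\eta$. Since $\Pr[\ell=v\mid u]\le\mu/\kappa$, their joint probabilities sum over $v$ to at most $\mu/(\kappa\eta^2)$. Event (iv) therefore has probability at most
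$$
(S+1)\left(\sqrt{(K+1)\eta}+\frac{\mu}{\kappa\eta^2}\right).
$$

Adding the four bounds shows that the labelling is $\gamma$-split, with
$$
2\sqrt\mu/\eta\le\gamma=O\!\left(S^2N2^h\mu^{1/10}\right)=O\!\left(n\,2^{-n/600}\right).
$$
Lemma 12 bounds the overlap by $1/e+2^{-\Omega(n)}$, which proves part (b). ∎
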